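# Splitting the Condition Number of a Toeplitz Matrix Without Symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract**—For every $n\times n$ Toeplitz matrix $T$ and every $\mu>0$, we show that $T^HT+\mu I=R^HR$ for a square matrix $R$ of circulant displacement rank at most 3. The bound is optimal for $n\ge7$. It follows that, if $T$ is nonsingular, every factorization of its condition number into numbers exceeding 1 is realized by a factorization of $T$ itself into matrices of displacement rank at most 4. For general Toeplitz-like $T$, the rank of $R$ cannot be bounded independently of $n$. If we fix the displacement rank $l$ of $T$ and a bound $\kappa>1$ on the condition number of $T^HT+\mu I$, the least displacement rank of $R$ is asymptotic to $c(\kappa)\,l\ln n$ in the worst case, where $c(\kappa)$ is an explicit ratio of elliptic integrals.

**Keywords**—Toeplitz matrices, Toeplitz-like matrices, Displacement rank, Condition number, Symmetric factorization, Zolotarev numbers.

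## 1. INTRODUCTION

We study how the condition number $k(T)$ of an unsymmetric Toeplitz matrix can be divided among structured factors. Pan and Schreiber [1] did this for Hermitian positive definite (h.p.d.) matrices by means of a shift. Pan, Zheng, Dias and Huang [2] treated unsymmetric and Toeplitz-like $T$ by passing to $A=T^HT$ and writing

$$A=BC,\qquad B=A+\mu I,\qquad C=I-\mu B^{-1}. \tag{1}$$

Both factors are Toeplitz-like and $k(A)=k(B)k(C)$, but the condition number has first been squared.

Does (1) come from a structured factorization of $T$ itself? If $R$ is square and $R^HR=B$, then

$$T=(TR^{-1})\,R,\qquad (TR^{-1})^H(TR^{-1})=RCR^{-1}, \tag{2}$$

so that $k(T)=k(TR^{-1})k(R)$. The question is therefore whether $B$ has a Toeplitz-like square factor $R$.

The familiar factors do not settle this. The Cholesky factor can be computed quickly [3] but need not be Toeplitz-like. Square roots and polar factors can be approximated by rational functions of $A$ [4,5], with bounds on the displacement rank that grow with the condition number and the accuracy. Ghadiri [6] asked for compact symmetric factorizations of Hankel matrices, and constructed differences of two such products, with rectangular factors, for Hankel and Hermitian Toeplitz matrices. The Toeplitz factorizations of Ye and Lim [7] do not control conditioning. We know of no earlier determination of the least displacement rank of an exact square factor.

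The next table gives our answers. In its last two rows, $k(B)\le\kappa$, the parameters $l\ge1$ and $\kappa>1$ are fixed, and $n\to\infty$. The constant $c(\kappa)$, defined in (7), lies between $\pi^{-2}\ln\kappa$ and $\pi^{-2}\ln16\kappa$.

| Matrix $B$ | Least displacement rank of $R$, worst case |
|---|---|
| $T^HT+\mu I$, $T$ Toeplitz, $n\ge7$ | exactly 3 |
| $T^HT+\mu I$, $T$ persymmetric of displacement rank $l$ | at most $3l/2$ |
| $T^HT+\mu I$, $T$ of displacement rank at most $l$ | $(c(\kappa)+o(1))\,l\ln n$ |
| h.p.d. Toeplitz | between $(\pi^{-2}\ln\kappa-o(1))\ln n$ and $(c(\kappa)+o(1))\ln n$ |

Thus an h.p.d. Toeplitz matrix may have no Toeplitz-like square factor, whereas the shifted symmetrization of any Toeplitz matrix has one. The lower bounds concern the factor $R$ in (2), not every conceivable factorization of $T$.

The obstruction is an uneven distribution of the eigenvalues of a unitary matrix attached to $B$. Persymmetry removes it through the eigenvalue doubling known in physics as Kramers degeneracy. We also use the algebra of a pair of projections [8], the inverse interlacing theorem of Glebsky and Rivera [9], and the singular value bounds of Beckermann and Townsend [10].

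Section 2 collects auxiliary facts. In Section 3 we construct the factorization, and in Section 4 we treat general Toeplitz-like matrices. Section 5 contains the optimality proof, an algorithm and the h.p.d. case for Toeplitz matrices.

## 2. SOME PROPERTIES OF SQUARE FACTORS

Let $Z$ be the $n\times n$ cyclic down-shift and $J$ the reversal matrix. As in [2], put $F(M)=M-ZMZ^\top$. The displacement rank, or $F$-rank, of $M$ is

$$l(M)=\operatorname{rank}F(M)=\operatorname{codim}\mathcal N(M),\qquad \mathcal N(M)=\ker(ZM-MZ).$$

A matrix is *persymmetric* if $JMJ=M^\top$. Toeplitz matrices are persymmetric and have $F$-rank at most 2. Inverses of persymmetric matrices are persymmetric. Norms and condition numbers are spectral, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

DEFINITION 2.1. *For an $n\times n$ h.p.d. matrix $B$, let $\rho(B)=\min\{l(R):R\in\mathbb C^{n\times n},\ R^HR=B\}$.*

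Since $\|R\|^2=\|B\|$, compactness shows that a sufficiently small perturbation of $B$ cannot decrease $\rho(B)$.

LEMMA 2.1. *If $M_2$ is nonsingular, then $l(M_1M_2^{-1})\le\operatorname{codim}(\mathcal N(M_1)\cap\mathcal N(M_2))$.*

PROOF. If $x$ lies in the intersection, then $M_2x\in\mathcal N(M_1M_2^{-1})$. ∎

LEMMA 2.2. *(Compare [11].) Let $M$ be a nonsingular $s\times s$ matrix and $n\ge s+2$. If the $n\times n$ matrix $M\oplus0$ has $F$-rank at most 2, then $M^{-1}$ is Toeplitz.*

PROOF. The vectors $x\in\mathcal N(M\oplus0)$ supported on the indices $-1,0,\dots,s-1$ modulo $n$ form a space of dimension at least $s-1$. For such $x$, the vector $y=M(x_0,\dots,x_{s-1})^\top$ has $y_{s-1}=0$, and

$$M(x_{-1},\dots,x_{s-2})^\top=(0,y_0,\dots,y_{s-2})^\top.$$

The map $x\mapsto y$ is injective, so each of the coordinate vectors $e_0,\dots,e_{s-2}$ occurs as $y$. Taking $y=e_j$ gives $(M^{-1})_{i,j}=x_i=(M^{-1})_{i+1,j+1}$. ∎

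For a unitary $U$, let $N_U(\Gamma)$ count its eigenvalues in an arc $\Gamma$ of the unit circle, and put

$$d(U)=\max_\Gamma|N_U(\Gamma)-N_Z(\Gamma)|.$$

By [9, Corollary 2 and Theorem 4], $d(U)$ is the minimum of $\operatorname{rank}(U-Y^HZY)$ over unitary $Y$.

LEMMA 2.3. *Let $B=R_0^HR_0$ with $R_0$ nonsingular, and let $U$ be unitary with $\operatorname{rank}(UR_0-R_0Z)\le l$. Then $|\rho(B)-d(U)|\le l$.*

PROOF. The square factors of $B$ are the matrices $YR_0$ with $Y$ unitary. We have $l(YR_0)=\operatorname{rank}(Y^HZY-R_0ZR_0^{-1})$, and $R_0ZR_0^{-1}-U$ has rank at most $l$. ∎

## 3. A CONDITION-SPLITTING FACTORIZATION

### 3.1. Self-Dual Unitary Matrices

On $\mathbb C^{2n}$, define

$$\Theta\xi=\Omega\bar\xi,\qquad \Omega=\begin{bmatrix}0&-J\\J&0\end{bmatrix},\qquad \hat Z=Z\oplus Z.$$

The map $\Theta$ is antiunitary and $\Theta^2=-I$. Any map with these two properties sends every vector to an orthogonal one.

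DEFINITION 3.1. *A unitary $W$ is self-dual if $\Theta W=W^H\Theta$. A subspace $\mathcal K$ is Lagrangian if $\Theta\mathcal K=\mathcal K^\perp$. A half of $W$ is an $n\times n$ unitary matrix having the eigenvalues of $W$ with halved multiplicities.*

Since $JZ=Z^\top J$, the matrix $\hat Z$ is self-dual, and $Z$ is a half of it.

LEMMA 3.1. *(Kramers degeneracy.) Let $W$ be self-dual. Every vector lies in a $W$-invariant Lagrangian subspace, and the restriction of $W$ to any such subspace is a half of $W$.*

PROOF. If $W\xi=\lambda\xi$, then $W^H\Theta\xi=\bar\lambda\Theta\xi$, so $\Theta$ preserves each eigenspace. Each eigenspace therefore has an orthonormal basis $\xi_1,\Theta\xi_1,\xi_2,\Theta\xi_2,\dots$, in which $\xi_1$ may be taken along the component of the given vector. The $\xi_j$ of all eigenspaces span the required subspace. For any invariant Lagrangian $\mathcal K$, the map $\Theta$ carries each eigenspace of $W|_{\mathcal K}$ onto the corresponding eigenspace of $W|_{\mathcal K^\perp}$. ∎

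Fix a Lagrangian subspace $\mathcal G$ with orthogonal projector $P$, and write $X(W)=P-W^HPW$. The next lemma lowers the rank of $X(W)$ by four while changing the half by rank one only.

LEMMA 3.2. *Let $W$ be self-dual with half $V$, and let $X=X(W)\ne0$. There is a self-dual $W_1$ such that*

(a) *$W_1=W$ on $\ker X$;*

(b) *$\ker X(W_1)\supset\ker X$ and $\operatorname{rank}X(W_1)=\operatorname{rank}X-4$;*

(c) *$V(I-2gg^H)$ is a half of $W_1$ for some unit vector $g$.*

PROOF. Put $P'=W^HPW$ and $Y=P+P'-I$. As for any two projectors [8],

$$XY=-YX,\qquad X^2+Y^2=I.$$

The antiunitary map $\Theta'=\Theta W=W^H\Theta$ satisfies $\Theta'^2=-I$. From $\Theta P=(I-P)\Theta$ we obtain $\Theta'P=(I-P')\Theta'$ and $\Theta'P'=(I-P)\Theta'$. Hence

$$\Theta'X=X\Theta',\qquad \Theta'Y=-Y\Theta'. \tag{3}$$

There are unit vectors $u,w$ and numbers $a>0$, $b=\sqrt{1-a^2}$ such that

$$Xu=au,\qquad Xw=-aw,\qquad Yu=bw,\qquad Yw=bu. \tag{4}$$

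Indeed, if $X$ has an eigenvalue of modulus $a\in(0,1)$, then $Y/b$ interchanges the eigenspaces of $a$ and $-a$. Otherwise $Y$ vanishes on the range of $X$, and both $1$ and $-1$ are eigenvalues of $X$ because its trace is zero.

Put $u'=\Theta'u$ and $w'=\Theta'w$. By (3), these vectors satisfy (4) with $-b$ in place of $b$. The vectors $u,u',w,w'$ are orthonormal. Their span $\mathcal M$ lies in the range of $X$ and is invariant under $X$ and $Y$. Define

$$v=\frac{u-w}{\sqrt2},\qquad v'=\Theta'v,\qquad S=I-2vv^H-2v'v'^H,\qquad W_1=WS. \tag{5}$$

The reflection $S$ interchanges $u$ with $w$ and $u'$ with $w'$, and it fixes $\mathcal M^\perp$. This gives (a). It also commutes with $\Theta'$, so $\Theta W_1=S\Theta'=W_1^H\Theta$, and $W_1$ is self-dual.

Moreover, $SYS=Y$, while $SXS$ equals $-X$ on $\mathcal M$ and $X$ on $\mathcal M^\perp$. Since $2P=I+X+Y$ and $2P'=I-X+Y$, we get

$$X(W_1)=P-SP'S=\tfrac12(X+SXS),$$

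which gives (b).

Finally, let $\mathcal K$ be a $W$-invariant Lagrangian subspace containing $v$. By Lemma 3.1, there is an isometry $E$ from $\mathbb C^n$ onto $\mathcal K$ with $WE=EV$. Put $g=E^Hv$. Since $v'=\Theta Wv\in\mathcal K^\perp$, we have $W_1E=EV(I-2gg^H)$. Lemma 3.1, applied to $W_1$, gives (c). ∎

### 3.2. The Factorization

THEOREM 3.1. *Let $T$ be persymmetric, $l(T)\le l$ and $\mu>0$. There is a square matrix $R$ such that $R^HR=T^HT+\mu I$ and $\mathcal N(R)$ contains a subspace of $\mathcal N(T)$ of codimension at most $l/2$ in $\mathcal N(T)$. In particular,*

$$l(R)\le 3l/2,\qquad l(TR^{-1})\le 3l/2.$$

*For Toeplitz $T$, both ranks are at most 3.*

PROOF. Let $\mathcal G$ be the range of

$$G=\begin{bmatrix}\sqrt\mu\,I\\T\end{bmatrix}.$$

By persymmetry, $G^H\Theta Gx=\sqrt\mu\,(T^HJ-J\bar T)\bar x=0$, so $\mathcal G$ is Lagrangian.

For $x\in\mathcal N(T)$ we have $\hat ZGx=GZx\in\mathcal G$, and hence $X(\hat Z)Gx=0$. By (3), the kernel of $X(\hat Z)$ also contains $\Theta\hat ZGx$, which lies in $\mathcal G^\perp$. Therefore $\operatorname{rank}X(\hat Z)\le2l$.

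Start from $\hat Z$ and its half $Z$, and apply Lemma 3.2 repeatedly. After at most $l/2$ steps we reach a self-dual $W$ and a half $V$ with

$$WP=PW,\qquad W=\hat Z\ \text{ on }G\mathcal N(T),\qquad \operatorname{rank}(V-Z)\le l/2.$$

Now $\mathcal G$ is an invariant Lagrangian subspace of $W$. By Lemma 3.1, there is an isometry $Q$ from $\mathbb C^n$ onto $\mathcal G$ with $WQ=QV$. Then also $Q^HW=VQ^H$. Define

$$R=Q^HG. \tag{6}$$

We have $QR=G$ and $R^HR=G^HG=T^HT+\mu I$. For $x\in\mathcal N(T)$,

$$VRx=Q^HWGx=Q^HGZx=RZx.$$

Thus $x\in\mathcal N(R)$ whenever, in addition, $(V-Z)Rx=0$. The rank bounds follow from this and Lemma 2.1. ∎

The recursion in [2] doubles its bound on the displacement rank at each level. The bounds below do not depend on the number of factors.

THEOREM 3.2. *Let $T$ be nonsingular and persymmetric, with $l(T)\le l$. Let $k(T)=k_1\cdots k_m$, where all $k_j>1$. Then $T=T_1\cdots T_m$, where*

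$$k(T_j)=k_j,\qquad \sigma_i(T)=\sigma_i(T_1)\cdots\sigma_i(T_m)\quad(1\le i\le n).$$

*Every product $T_i\cdots T_j$ of one or more consecutive factors has $F$-rank at most $2l$, and at most $3l/2$ if $i=1$ or $j=m$. For Toeplitz $T$, these bounds are 4 and 3.*

PROOF. As $\mu$ increases from $0$ to $\infty$, the number $k(A+\mu I)^{1/2}$ decreases continuously from $k(T)$ to 1. Choose $0=\mu_0<\mu_1<\dots<\mu_{m-1}$ at which it takes the values $k_{j+1}\cdots k_m$. For $0<j<m$, let $R_j$ be given by Theorem 3.1 with the shift $\mu_j$. Put $R_0=T$, $R_m=I$ and $T_j=R_{j-1}R_j^{-1}$.

For $j<m$, the matrix $T_j^HT_j$ is similar to $(A+\mu_{j-1}I)(A+\mu_jI)^{-1}$, and $T_m^HT_m=A+\mu_{m-1}I$. These are increasing functions of $A$ whose product is $A$. This gives the singular values and the condition numbers.

Finally, $T_i\cdots T_j=R_{i-1}R_j^{-1}$. Each $\mathcal N(R_h)$ meets $\mathcal N(T)$ in codimension at most $l/2$ there, and $\mathcal N(R_0)$ and $\mathcal N(R_m)$ contain $\mathcal N(T)$. Apply Lemma 2.1. ∎

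In particular, a nonsingular Toeplitz matrix with $k(T)>1$ is a product of $\lceil\log_2k(T)\rceil$ matrices, each of $F$-rank at most 4 and condition number at most 2.

## 4. GENERAL TOEPLITZ-LIKE MATRICES

Let $K(r)$ be the complete elliptic integral of the first kind with modulus $r$, and let $r'=\sqrt{1-r^2}$. The Grötzsch function $\nu(r)=\frac\pi2K(r')/K(r)$ is decreasing and satisfies $\ln(1/r)<\nu(r)<\ln(4/r)$. Define

$$c(\kappa)=\frac2{\pi^2}\,\nu(\kappa^{-1/2}),\qquad\kappa>1. \tag{7}$$

### 4.1. An Upper Bound

We use two facts about the Zolotarev numbers $z_p(\Gamma_1,\Gamma_2)$, which are invariant under Möbius maps [10, Theorem 2.1 and (3.5)]. First, if $U_1,U_2$ are normal with spectra in disjoint closed sets $\Gamma_1,\Gamma_2$, and $\operatorname{rank}(U_1M-MU_2)\le l$, then

$$\sigma_{1+lp}(M)\le z_p(\Gamma_1,\Gamma_2)\,\sigma_1(M). \tag{8}$$

Second, for the intervals $[-1,-\lambda]$ and $[\lambda,1]$,

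$$\nu(z_p)=\pi^2p/\nu(\lambda). \tag{9}$$

THEOREM 4.1. *Let $B$ be h.p.d. with $k(B)\le\kappa$. Suppose that the form $x^H(B-Z^HBZ)x$ vanishes on a subspace $\mathcal N$ of codimension at most $l$, where $l\ge1$. Then*

$$\rho(B)\le l\,\big(c(\kappa)\ln2n+2\big)+2.$$

The hypothesis holds for $B=T^HT+\mu I$ with $l(T)\le l$, by taking $\mathcal N=\mathcal N(T)$. It holds with $l=1$ for h.p.d. Toeplitz $B$, by taking $\mathcal N=\{x:x_{n-1}=0\}$.

PROOF. Let $R_0=B^{1/2}$. The map $R_0x\mapsto R_0Zx$, $x\in\mathcal N$, is isometric and so extends to a unitary $U$ (compare [12]). Then $\operatorname{rank}(UR_0-R_0Z)\le l$. Put $p=\lfloor c(\kappa)\ln2n\rfloor+1$. By Lemma 2.3, and by passing to complementary arcs, it suffices to prove that

$$N_U(\Gamma)-N_Z(\Gamma)\le lp+2\quad\text{for every arc }\Gamma.$$

Let $\zeta_1,\dots,\zeta_j$ be the $n$th roots of unity outside $\Gamma$, in order. The left side is at most $j$, so we may assume $j\ge4$. Let $\Gamma_1\supset\Gamma$ be the closed arc from $\zeta_j$ to $\zeta_1$, and $\Gamma_2$ the closed arc from $\zeta_2$ to $\zeta_{j-1}$. Let $\mathcal S_1$ be the spectral subspace of $U$ for $\Gamma_1$, and $\mathcal S_2$ that of $Z$ for $\Gamma_2$. Let $M:\mathcal S_2\to\mathcal S_1$ be the compression of $R_0$, to which (8) applies.

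The space $\mathcal S_2\cap R_0^{-1}\mathcal S_1$ has dimension

$$s\ge N_U(\Gamma_1)+j-2-n\ge N_U(\Gamma)-N_Z(\Gamma)-2.$$

On this space $M$ agrees with $R_0$. Hence, if $s\ge1$, then $\sigma_s(M)\ge\sigma_n(R_0)\ge\kappa^{-1/2}\sigma_1(M)$.

Map $\Gamma_1,\Gamma_2$ onto $[-1,-\lambda]$, $[\lambda,1]$ by a Möbius transformation. Both gaps between the arcs have chord length $2\sin(\pi/n)\ge4/n$. Comparing cross-ratios gives $(1+\lambda)^2/(4\lambda)\le n^2/4$, so $\nu(\lambda)<2\ln2n$. By (9), $\nu(z_p)>\nu(\kappa^{-1/2})$, that is, $z_p<\kappa^{-1/2}$. Now (8) forces $s\le lp$. ∎

### 4.2. The Optimal Constant

THEOREM 4.2. *Fix $l\ge1$ and $\kappa>1$. The maximum of $\rho(T^HT+\mu I)$, over nonsingular $n\times n$ matrices $T$ and shifts $\mu>0$ with $l(T)\le l$ and $k(T^HT+\mu I)\le\kappa$, equals*

$$(c(\kappa)+o(1))\,l\ln n\qquad(n\to\infty).$$

The examples are Cauchy matrices on two staggered geometric progressions. We first estimate their infinite models.

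LEMMA 4.1. *Let $0<r<1$, $K=K(r)$ and $\beta=\pi K(r')/K$. For $i,j\in\mathbb Z$, put*

$$M^\infty_{ij}=\operatorname{sech}\big((i-j+\tfrac12)\beta\big),\qquad N^\infty_{ij}=\tanh\big((i-j+\tfrac12)\beta\big).$$

*Then $\|M^\infty\|\le2Kr/\pi$. Also, $\|N^\infty\zeta\|\ge(2Kr'/\pi)\|\zeta\|$ for every finitely supported $\zeta$ with $\sum\zeta_j=0$.*

PROOF. With the nome $q=e^{-\beta}$, the Fourier series of the Jacobi functions [13, Section 22.11] read

$$\sum_{h\in\mathbb Z}\operatorname{sech}\big((h+\tfrac12)\beta\big)e^{\mathrm i(h+1/2)\theta}=\frac{2Kr}\pi\operatorname{cn}\frac{K\theta}\pi,$$

$$\csc\frac\theta2-4\sum_{h\ge0}\frac{q^{2h+1}}{1+q^{2h+1}}\sin\big((h+\tfrac12)\theta\big)=\frac{2K}\pi\operatorname{ds}\frac{K\theta}\pi.$$

The first identity gives the bound on $M^\infty$.

For $h\ge0$ we have $\tanh((h+\frac12)\beta)=1-2q^{2h+1}/(1+q^{2h+1})$. On vectors of sum zero, convolution with $\operatorname{sgn}(h+\frac12)$ multiplies the Fourier series by $2/(1-e^{\mathrm i\theta})=\mathrm ie^{-\mathrm i\theta/2}\csc(\theta/2)$. On such vectors, $N^\infty$ therefore multiplies the Fourier series by $\mathrm ie^{-\mathrm i\theta/2}$ times the second expression. It remains to note that $|\operatorname{ds}|\ge\operatorname{dn}\ge r'$ on the real axis. ∎

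PROOF OF THEOREM 4.2. The upper bound is Theorem 4.1. For the lower bound, fix $0<\varepsilon<1$ and $1<\kappa_0<\kappa$. Take $r'=\kappa_0^{-1/2}$ in Lemma 4.1, so that $\beta=1/c(\kappa_0)$. Since $r/r'=\sqrt{\kappa_0-1}$, there is $\tau$ with

$$2Kr'\tau/\pi>1,\qquad 2Kr\tau/\pi<\sqrt{\kappa-1}.$$

*The nodes.* Put $m=\lfloor(1-\varepsilon)\ln n/(2\beta)\rfloor$, $m'=m-\lceil\sqrt m\rceil$ and $\omega(x)=(1+\mathrm ix)/(1-\mathrm ix)$. Choose positive numbers $x_i$, $|i|\le m$, and $y_j$, $|j|\le m'$, such that $\omega(x_i)$ and $\omega(-y_j)$ are $n$th roots of unity and

$$\ln x_i=(2i+1)\beta+O(n^{-\varepsilon}),\qquad \ln y_j=2j\beta+O(n^{-\varepsilon}).$$

This is possible because $\omega(x)=e^{\mathrm i\theta}$ for $x=\tan(\theta/2)$, and $d\ln x/d\theta=(x+1/x)/2=O(n^{1-\varepsilon})$ in the relevant range. For large $n$ we can choose $l$ disjoint families of this kind. For each family, define

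$$M_{ij}=\tau\,\frac{2\sqrt{x_iy_j}}{x_i+y_j},\qquad N_{ij}=\tau\,\frac{x_i-y_j}{x_i+y_j}.$$

These matrices differ from sections of $\tau M^\infty$ and $\tau N^\infty$ by $O(n^{-\varepsilon}\ln n)$ in norm. For $|i|>m$ and $|j|\le m'$ we have $N^\infty_{ij}=\operatorname{sgn}i+O(e^{-2\beta|i-j|})$, so the omitted rows act with norm $o(1)$ on vectors of sum zero. Thus, for large $n$,

$$\|M\|^2<\kappa-1,\qquad \|N\zeta\|>\|\zeta\|\quad\text{whenever }\zeta\ne0,\ \textstyle\sum\zeta_j=0. \tag{10}$$

*The matrix.* Work in the Fourier basis, where $Z$ is diagonal. For each family, let $T$ have the block $M$ in the rows $\omega(x_i)$ and the columns $\omega(-y_j)$. Let all other entries be zero. Since

$$\omega(x)-\omega(-y)=\frac{2\mathrm i(x+y)}{(1-\mathrm ix)(1+\mathrm iy)},$$

each block contributes rank one to $ZT-TZ$, and $l(T)\le l$. The matrix $B=T^HT+I$ is the direct sum of an identity matrix and $l$ blocks $B'=I+M^HM$, whose nodes lie in the lower half-plane. By (10), $k(B)<\kappa$.

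*An inertia count.* Consider the Hermitian form $\Phi(\xi)=\operatorname{Im}(\xi^HBZ\xi)$, which is block diagonal. It is positive definite on the $n_+$ coordinates whose nodes lie in the open upper half-plane.

On a block $B'$, let $D_x=\operatorname{diag}(x_i)$ and $D_y=\operatorname{diag}(y_j)$, and write $\xi=(I+\mathrm iD_y)\eta$. Then $Z\xi=(I-\mathrm iD_y)\eta$, so

$$\Phi(\xi)=-\eta^H(D_yB'+B'D_y)\eta=-2\eta^HD_y\eta-2\operatorname{Re}\big((M\eta)^HMD_y\eta\big).$$

Suppose that $\zeta=D_y^{1/2}\eta$ has sum zero. Then $MD_y\eta=-D_xM\eta$ and $D_x^{1/2}M\eta=N\zeta$, and therefore

$$\Phi(\xi)=2\|N\zeta\|^2-2\|\zeta\|^2.$$

By (10), $\Phi$ is positive definite on a subspace of total dimension $n_++2m'l$.

If $R$ is square and $R^HR=B$, then $\Phi(\xi)=\operatorname{Im}((R\xi)^HZR\xi)$ on $\mathcal N(R)$. A subspace of $\mathcal N(R)$ on which $\Phi$ is positive definite thus has dimension at most $n_+$. Consequently,

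$$l(R)\ge2m'l=(1-\varepsilon-o(1))\,c(\kappa_0)\,l\ln n.$$

Adding a small multiple of $I$ makes $T$ nonsingular, preserves $l(T)$ and $k(B)<\kappa$, and does not decrease $\rho(B)$. Let $\varepsilon\to0$ and $\kappa_0\to\kappa$. ∎

## 5. THE CASE OF A TOEPLITZ MATRIX

### 5.1. Rank Three Is Optimal

THEOREM 5.1. *For every $n\ge7$, there is a nonsingular Toeplitz matrix $T$ with $\rho(T^HT+I)=3$.*

PROOF. Let $T=[t_{i-j}]$, where $t_{n-1}=2$, $t_{n-2}=t_{1-n}=1$, and all other $t_h$ vanish. By Theorem 3.1, it suffices to exclude rank 2 for this $T$ and then add a small multiple of $I$. Conjugation by $Z$ does not change $\rho$, so we may consider

$$B=Z(T^HT+I)Z^\top=(I+A_0)\oplus I,\qquad A_0=\begin{bmatrix}1&0&0\\0&5&2\\0&2&1\end{bmatrix}.$$

Suppose that $R^HR=B$ and $l(R)\le2$.

The matrix $A_0$ is nonsingular and not persymmetric. By Lemma 2.2, $\Delta=B-Z^HBZ$ has rank at least 3. Hence any subspace on which $x^H\Delta x$ vanishes has codimension at least 2. This applies to $\mathcal N(R)+\ker\Delta$, and so $\ker\Delta\subset\mathcal N(R)$.

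In particular, $Re_{j+1}=ZRe_j$ for $3\le j\le n-2$. The last $n-3$ columns of $R$ are therefore orthonormal consecutive shifts of one vector. Since $n\ge7$, all $n$ shifts of this vector are orthonormal. After multiplying $R$ on the left by a unitary circulant, we may assume that these columns are $e_3,\dots,e_{n-1}$. Then $R=R_0\oplus I$ with $R_0^HR_0=I+A_0$.

Since $A_0$ is positive definite, $R_0-I$ is nonsingular, and by Lemma 2.2 its inverse is Toeplitz. Thus $S=JR_0$ is complex symmetric, and $\bar SS=I+A_0=S\bar S$. It follows that $S$ commutes with $A_0$. The two diagonal blocks of $A_0$ have disjoint spectra, so $S$ is block diagonal, and

$$R_0-I=\begin{bmatrix}-1&p&q\\0&s-1&p\\t&0&-1\end{bmatrix},\qquad |t|^2=2,\quad |s|^2+|p|^2=6,\quad |p|^2+|q|^2=2.$$

The first two diagonal cofactors, $1-s$ and $1-tq$, must agree. Hence $4=|s|^2-|q|^2=|q|^2\le2$, a contradiction. ∎

### 5.2. Computing the Factors

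For Toeplitz $T$, the proof of Theorem 3.1 uses Lemma 3.2 at most once. If $X(\hat Z)=0$, then $T$ is circulant, and we take $R=B^{1/2}$. Otherwise $X=X(\hat Z)$ has rank 4. Let $f_j$ be the orthonormal Fourier vectors, with $Zf_j=\omega_jf_j$, and let $\mathcal E_j$ be the eigenplane of $\hat Z$ for $\omega_j$. Call $j$ *inactive* if $X\mathcal E_j=0$, and *active* otherwise.

ALGORITHM 1.

**Input:** *A noncirculant Toeplitz matrix $T$ and a shift $\mu>0$.*

**Output:** *The first columns of $R$ and $TR^{-1}$, and their $F$-generators of length at most 3.*

**Stage 1:** *Find $u,w$ satisfying (4) such that the vector $v$ of (5) has a nonzero component in $\mathcal E_j$ for every active $j$.*

**Stage 2:** *Write $v=\sum\gamma_jEf_j$, where $\gamma_j\ge0$ and $Ef_j$ is a unit vector of $\mathcal E_j$. Put $g=\sum\gamma_jf_j$ and $V=Z(I-2gg^H)$. Solve the secular equation*

$$\sum_{j\text{ active}}\gamma_j^2\,\frac{\omega_j+\lambda}{\omega_j-\lambda}=0. \tag{11}$$

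*Let $x_1,\dots,x_n$ be the inactive $f_j$ together with the normalized vectors $\sum_{j\text{ active}}\gamma_j\omega_j(\omega_j-\lambda)^{-1}f_j$, one for each root $\lambda$.*

**Stage 3:** *Let $q_i$ be the longer of $PEx_i$ and $P\Theta Ex_i$, normalized. Represent $Q=\sum q_ix_i^H$ implicitly, and return the data of $R=Q^HG$ and of the lower block $TR^{-1}$ of $Q$.*

THEOREM 5.2. *In exact arithmetic, Algorithm 1 uses $O(n\log^2n)$ arithmetic operations, comparisons and square roots, apart from solving (11). That equation has exactly one root on each arc between consecutive active $\omega_j$, and no other roots.*

PROOF. A system with the h.p.d. Toeplitz-like matrix $B$ can be solved in $O(n\log^2n)$ operations. The same bound holds for multipoint evaluation and for multiplying a Cauchy matrix by a vector [14]. We use these facts a bounded number of times.

Since $P=GB^{-1}G^H$, the product rule for commutators expresses $X$ as a sum of $O(1)$ rank-one matrices, at the cost of $O(1)$ solves with $B$. On its four-dimensional range we have $X^2=a^2I$, which yields $u$ and $w$.

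For real $t$, the normalized pair $u+tu'$, $w-tw'$ also satisfies (4), and it makes $v$ proportional to $(u-w)+t(u'+w')$. If $\mathcal E_j$ is orthogonal to both $u-w$ and $u'+w'$, then by its $\Theta'$-invariance it is orthogonal to the whole range of $X$. Thus each active $j$ excludes at most one value of $t$. These values are found with $O(1)$ FFTs, which completes Stage 1.

As in Lemma 3.2, the matrix $W=\hat ZS$ commutes with $P$, and $WE=EV$. Direct substitution shows that the $x_i$ are eigenvectors of $V$ (compare [15]). On the unit circle, the left side of (11) is $\mathrm i$ times a real function that is strictly monotone between consecutive poles and unbounded in both directions. This locates the roots, and shows that the $x_i$ form an orthonormal basis. The squared normalizing factors are values of the rational function $-\lambda\sum\gamma_j^2\omega_j(\omega_j-\lambda)^{-2}$. The matrix $\Xi=[x_1,\dots,x_n]$ is applied by an FFT and a scaled Cauchy product.

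The planes $\operatorname{span}(Ex_i,\Theta Ex_i)$ are mutually orthogonal and $P$-invariant. For an inactive $j$, the plane is $\mathcal E_j$, and $X\mathcal E_j=0$ implies $P\mathcal E_j\subset\mathcal E_j$. The remaining planes are the eigenspaces of $W$ on the orthogonal complement of the inactive ones. Since

$$\|PEx_i\|^2+\|P\Theta Ex_i\|^2=1,$$

the vectors $q_i$ are well defined, and $Q$ is an isometry onto $\mathcal G$ with $WQ=QV$.

The matrix $\Xi^HE^HPE\,\Xi$ is diagonal, so applying it to the vector of ones gives all the numbers $\|PEx_i\|^2$. Hence we have

$$Q=P\big(E\,\Xi\Lambda_1+\Omega\bar E\,\bar\Xi\Lambda_2\big)\Xi^H$$

with known diagonal $\Lambda_1,\Lambda_2$, and both $Q$ and $Q^H$ can be applied within the stated cost. Finally,

$$ZR-RZ=(Z-V)R+Q^H(W-\hat Z)G+Q^H(\hat ZG-GZ),$$

$$\hat ZQ-QZ=(\hat Z-W)Q+Q(V-Z).$$

These identities give generators of bounded length, which we compress to length at most 3 in $O(n)$ operations. ∎

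Given this output, each of the two factors can be multiplied by a vector in $O(n\log n)$ operations [16]. We make no claim about the numerical stability of the algorithm.

### 5.3. Positive Definite Toeplitz Matrices

THEOREM 5.3. *For fixed $\kappa>1$, the maximum of $\rho(B)$ over $n\times n$ h.p.d. Toeplitz matrices with $k(B)\le\kappa$ lies between $(\pi^{-2}\ln\kappa-o(1))\ln n$ and $c(\kappa)\ln2n+4$.*

PROOF. The upper bound is Theorem 4.1. Fix $0<\beta<(\ln\kappa)/(2\pi)$, and put

$$f(z)=\exp\Big(\mathrm i\beta\log\frac{1+z}{1-z}\Big),\qquad r=1-\frac{2\ln n}n.$$

In the unit disk, $e^{-\pi\beta/2}<|f|<e^{\pi\beta/2}$. Let $p$ be the Taylor polynomial of $f(rz)$ of degree $n-1$. On the closed disk its error is $O(r^n/(1-r))=o(1)$. For large $n$, therefore, $p$ has no zeros there, and the continuous branch of its argument satisfies

$$\arg p(1)-\arg p(-1)=2\beta\ln\frac{1+r}{1-r}+o(1)=(2\beta+o(1))\ln n.$$

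Let $B$ be the Gram matrix of $1,z,\dots,z^{n-1}$ for the weight $|p|^{-2}$ on the unit circle. It is h.p.d. and Toeplitz, and $k(B)\le e^{2\pi\beta}+o(1)<\kappa$.

The $n$th orthogonal polynomial for this weight is $p^*(z)=z^n\overline{p(1/\bar z)}$. By Szegő quadrature [17], $p^*-p$ has $n$ simple zeros $\zeta_i$ on the unit circle, and there are $w_i>0$ such that $B=R_0^HR_0$ with $R_0=[\sqrt{w_i}\,\zeta_i^{\,j}]$. For $U=\operatorname{diag}(\zeta_i)$, only the last column of $UR_0-R_0Z$ can be nonzero.

The $\zeta_i$ are the points at which $n\theta-2\arg p(e^{\mathrm i\theta})$ is a multiple of $2\pi$. This function is increasing, being the argument of the Blaschke product $p^*/p$. The upper semicircle thus contains

$$\frac n2+\Big(\frac{2\beta}\pi+o(1)\Big)\ln n$$

of these points. By Lemma 2.3, $\rho(B)\ge(2\beta/\pi-o(1))\ln n$. Let $\beta\to(\ln\kappa)/(2\pi)$. ∎

The ratio of the two leading constants in Theorem 5.3 tends to 1 as $\kappa\to\infty$. We have not determined the exact constant for fixed $\kappa$, nor whether the bound 4 for the inner factors in Theorem 3.2 can be lowered.
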